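# A Converse H-Theorem for Flow-Conservation Dynamical Systems on Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balance conditions on a coupling tensor make the relative entropy $V$ a Lyapunov function. This paper proves a converse. A tensor-coupled flow on the simplex satisfies $\dot V\le-c\|x-v\|^2$ if and only if it has no boundary equilibrium and is generated exactly by a complex-balanced hypergraph on the same nodes, possibly of higher order and with several heads. If the original hyperedges are reversible, detailed balance is attainable exactly when the Jacobian also has Onsager symmetry. Flows of balanced one-head tensors with positive entries are characterized separately. Up to a change of time, the converse extends to mass-action systems on a bounded compatibility class, and to strongly connected reaction networks with strict, nondegenerate dissipation. Finally, an interior equilibrium of a tensor-coupled flow is globally exponentially stable if and only if the flow embeds in a balanced flow with one more node and no boundary equilibrium. Examples show that the quadratic bound cannot be replaced by $\dot V<0$.

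## I. Introduction

Networks in which groups of nodes redistribute a conserved quantity arise in population dynamics, opinion formation and chemical kinetics. Zhang, Yang, Jiang and Cui [1] model them by generator-form systems whose rates are given by nonnegative tensors. Under tensor generalized detailed balance (TGDB) and uniform connectivity, they prove that the relative entropy satisfies $\dot V\le-c\|x-v\|^2$. Their input-to-state estimate rests on this inequality.

Passing from balance to dissipation goes back to Boltzmann. For mass-action kinetics, Horn and Jackson [2] showed that complex balance suffices. Without boundary equilibria the entropy then decays exponentially [3], and the preprints [4], [5] address global attraction when such equilibria are present.

Balance, however, consists of equalities between coefficients, whereas dissipation is an inequality. Horn and Jackson already gave a dissipative system that is not balanced. One may search for another network with the same vector field [6], [8], but adding complexes does not enlarge this search [7], and the gap persists (Example 1). Other related results have different conclusions. Gorban [9] describes the Lyapunov functions common to all balanced systems with a given mechanism. Brooks and Maas [10] determine when a dissipative field is a gradient flow for some smooth metric. Yu [11] shows that robustly permanent complex-balanced systems remain globally stable under perturbation. None of these results recovers balance from dissipation.

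This paper shows that the gap closes once the conservation law is used to raise the order of the interactions. The contributions are as follows.

*1) A converse H-theorem:* On the simplex, quadratic entropy dissipation is equivalent to balance at some order together with the absence of boundary equilibria. For reversible hypergraphs, Onsager symmetry is the only further condition for detailed balance. On other bounded compatibility classes, both statements hold after multiplication by a positive polynomial (Theorem 1).

*2) An exact criterion for one-head tensors:* An explicit strengthening of the entropy inequality characterizes the flows of positive balanced tensors in the model of [1] (Theorem 2).

*3) Consequences for stability and reaction networks:* Balance at some order persists under small tensor perturbations when there is no boundary equilibrium (Corollary 1). With one extra node, balance accounts for every globally exponentially stable interior equilibrium (Theorem 3). For strongly connected reaction networks with strict, nondegenerate dissipation, the converse holds on the whole orthant after a change of time (Theorem 4).

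Section II introduces the model and the tools. Section III proves the converse theorems, and Section IV derives their consequences. Section V gives examples, and Section VI concludes.

## II. Preliminaries and Notations

### A. Basic notation

Let $\mathbb N=\{0,1,\dots\}$, let $\mathbf e_i$ be the coordinate vectors, and let $\mathbf 1_T$ be the indicator vector of $T\subseteq[n]$. Vector inequalities are componentwise. Fix $v\in\mathbb R^n_{>0}$ and put

$$y_i=\frac{x_i}{v_i},\qquad y^m=\prod_i y_i^{m_i},\qquad V(x)=\sum_i(x_i\log y_i-x_i+v_i),\qquad \langle\xi,\eta\rangle_v=\sum_i\frac{\xi_i\eta_i}{v_i}.$$

The state space is $P=(v+S)\cap\mathbb R^n_{\ge0}$, where $S\ne\{0\}$ is a subspace for which $P$ is bounded. Its positive points form $P^\circ$, and $\partial P=P\setminus P^\circ$. The main case is $S=\mathbf 1^\perp$, where $P$ is a multiple of the closed simplex $\Delta_n$.

For an $S$-valued field $f$, write $\dot V=f^\top\log y$, and let $J$ be the Jacobian at $v$ restricted to $S$. The property studied here is

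$$\dot V(x)\le-c\|x-v\|^2\quad\text{on }P^\circ,\ \text{for some }c>0.\tag{D}$$

Since $V$ is comparable to $\|x-v\|^2$ on $P$, (D) implies global exponential stability.

### B. Hypergraphs, tensors and balance

A *group* is a vector $m\in\mathbb N^n$, and its *order* is $\mathbf 1^\top m$. A *hyperedge* $e$ is a transition $m_e\to m'_e$ with *jump* $\nu_e=m'_e-m_e$. A finite hypergraph with weights $\kappa_e>0$ generates the mass-action field

$$f(x)=\sum_e\kappa_e\,y^{m_e}\nu_e.\tag{1}$$

A *flow on $P$* is the restriction to $P$ of such a field with all jumps in $S$. It is *irreducible* if it has no zero on $\partial P$. A hypergraph is *reversible* if it contains the reverse of each hyperedge, with any positive weight.

The model of [1] is

$$f(x)=\sum_{k\ne i}x_kQ_{k\to i}(x)(\mathbf e_i-\mathbf e_k),\qquad Q_{k\to i}(x)=\sum_Ia_{ikI}\prod_{j\in I}x_j,\quad a_{ikI}\ge0.\tag{2}$$

Its jumps move one unit of mass. In general, we say that a mass-preserving hyperedge has $\|\nu_e\|_1/2$ *heads*. Every such jump splits into one-head jumps from the same group, so (1) and (2) define the same flows on $\Delta_n$.

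These flows include every polynomial $\mathbf 1^\perp$-valued field that is *strictly inward*, meaning that $f_i>0$ wherever $x_i=0$. Indeed, the rates $Q_{k\to i}=f_i+Cx_i$ generate $f$ and are positive for large $C$, so Lemma 1 below applies.

**Definition 1.** A hypergraph is *balanced* (complex balanced at $v$ [2]) if the total weights entering and leaving each group agree. Equivalently,

$$\sum_e\kappa_e\big(y^{m'_e}-y^{m_e}\big)\equiv0.\tag{3}$$

It is *detailed balanced* if each hyperedge has the same weight as its reverse. A flow has one of these properties if some hypergraph generating it does.

TGDB, namely $v_ka_{ikI}=v_ia_{kiI}$, is a case of detailed balance. Identity (3) is the known Hamilton–Jacobi form of complex balance; compare [15].

Circulations decompose into cycles. Hence balanced flows are the nonnegative combinations of the fields

$$\sum_{k=0}^{\ell-1}y^{m_k}(m_{k+1}-m_k),\qquad m_\ell=m_0,\tag{4}$$

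with jumps in $S$. Detailed balance corresponds to $\ell=2$.

### C. Positivity certificates

**Lemma 1** (Handelman [12], Pólya [13]). *A polynomial that is positive on $P$ agrees on $P$ with a polynomial having nonnegative coefficients. If $P=\Delta_n$, it agrees with a form of any sufficiently large degree all of whose coefficients are positive.*

Multiplying (4) by a monomial translates the cycle. Therefore balance and detailed balance are preserved under multiplication by polynomials that are positive on $P$.

We also use two elementary facts.

**(F1)** If a real polynomial matrix $A$ has full row rank at a real or complex point $z$, then $AA^\#=qI$ for a real polynomial matrix $A^\#$ and a real polynomial $q$ with $q(z)\ne0$. This is Cramer's rule.

**(F2)** In finite dimensions, an interior point of the closed convex cone generated by a set $X$ is a strictly positive combination of a finite spanning subset of $X$. Indeed, the point is interior to the cone before closure, so one may subtract a small multiple of the sum of a spanning subset.

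## III. Entropy Dissipation and Balance

### A. Boundary behavior and the H-theorem

**Lemma 2** (Boundary behavior). *Let $f$ be the flow (1) on $P$. If (D) holds, then $f$ is irreducible, $f(v)=0$, and $\langle J\xi,\xi\rangle_v<0$ for $0\ne\xi\in S$. If $f$ is irreducible, then:*

1. *every $T\subsetneq[n]$ containing the support of a point of $P$ has an **exit**, that is, a hyperedge with $\operatorname{supp}m_e\subseteq T$ and $\operatorname{supp}m'_e\not\subseteq T$;*
2. *the jumps span $S$;*
3. *$\dot V(x)\to-\infty$ as $x\to\partial P$.*

*Proof.* Suppose $f(z)=0$ with $z\in\partial P$. At $z+t(v-z)$ we have $\dot V=O(t|\log t|)$ as $t\to0$, which contradicts (D). The assertions at $v$ follow by expanding (D) to first and second order.

Now let $f$ be irreducible. Write $f_i=f_i^+-x_if_i^-$, separating the hyperedges that increase $x_i$ from those that decrease it. Both polynomials $f_i^\pm$ have nonnegative coefficients, so $P$ is forward invariant.

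If $T$ has no exit, the face $\{x\in P:\operatorname{supp}x\subseteq T\}$ is invariant. If the jumps do not span $S$, a linear function that is nonconstant on $P$ is conserved, and its maximizing face is invariant. In either case Brouwer's theorem gives a zero of $f$ on $\partial P$. This proves 1 and 2.

The terms $f_i^+\log y_i$ and $-f_i^-x_i\log y_i$ of $\dot V$ are bounded above. At $z\in\partial P$, an exit from $\operatorname{supp}z$ gives an index $j$ with $z_j=0$ and $f_j^+(z)>0$. The term $f_j^+\log y_j$ then tends to $-\infty$. ∎

**Lemma 3** (H-theorem [2], [3]). *An irreducible balanced flow satisfies (D).*

*Proof.* Put $\psi(s)=\exp(s)-1-s$. Subtracting (3) from $\dot V$ gives

$$\dot V=-\sum_e\kappa_ey^{m_e}\psi(\nu_e^\top\log y).\tag{5}$$

For $x\ne v$ we have $(x-v)^\top\log y>0$. Since the jumps span $S$, (5) is negative there. Its quadratic part $-\frac12\sum_e\kappa_e\langle\nu_e,\xi\rangle_v^2$ at $v$ is negative definite on $S$. Lemma 2(3) and compactness give (D). ∎

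### B. Local representation by cycles

Assume that the flow (1) satisfies (D). Let $\mathcal R$ be the ring of real polynomial functions on $v+S$. Let $\mathcal I$ be the $\mathcal R$-module generated by the fields $g_e=y^{m_e}\nu_e$. Choose an integer $\bar m$ that bounds all entries of the $m_e$. Lemma 2(2) gives

$$y^m\xi\in\mathcal I\qquad\text{for }m\ge\bar m\mathbf 1,\ \xi\in S.\tag{6}$$

We treat two cases together.

- In the *general case*, $\mathcal B$ is the cone of balanced flows that belong to $\mathcal I$.
- In the *reversible case*, we assume that the hypergraph is reversible and that $J$ is self-adjoint for $\langle\cdot,\cdot\rangle_v$. Then $\mathcal B$ is the cone of detailed-balanced flows that belong to $\mathcal I$.

Membership in $\mathcal I$ controls how the fields vanish on $\partial P$. In both cases $\mathcal B$ is closed under multiplication by polynomials that are positive on $P$.

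**Definition 2.** A *frame at $z$* consists of fields $g_1,\dots,g_r$ whose $\mathcal R$-span contains $f$ and $\mathcal B$, elements $b_1,\dots,b_s\in\mathcal B$, and polynomial representations

$$f=\sum_i\phi_ig_i,\qquad b_l=\sum_iA_{il}g_i,\qquad\operatorname{rank}A(z)=r.$$

The frame is *positive* if $\phi(z)=A(z)\lambda$ for some $\lambda\in\mathbb R^s_{>0}$.

**Proposition 1.** *In both cases there is a positive frame at every $z\in P$. If $S=\mathbf 1^\perp$, there is a frame at every $z\in\mathbb C^n$ with $\mathbf 1^\top z=\mathbf 1^\top v$.*

*Proof.* By Lemma 2(2), rational vectors are dense in $S$.

*Step 1 (interior points other than $v$).* Take a basis of $S$ as the $g_i$. For $\nu\in S\cap\mathbb Z^n$ and a sufficiently large group $m$, the two-cycle $y^m(1-y^\nu)\nu$ belongs to $\mathcal B$ by (6). If $\nu^\top\log y(z)<0$, its value at $z$ is a positive multiple of $\nu$. These values generate a dense cone in the half-space $\{\xi\in S:\xi^\top\log y(z)\le0\}$. By (D), $f(z)$ is interior to this half-space, and (F2) gives a positive frame.

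*Step 2 (the equilibrium).* Put $\xi=x-v$. Take $g_i=B_i\xi$, where the $B_i$ form a basis of the operators on $S$ in the general case, and of the self-adjoint operators in the reversible case.

In the general case the $g_i$ generate all polynomial fields vanishing at $v$. In the reversible case they generate all such fields with self-adjoint linear part. To see this, use coordinates in a $\langle\cdot,\cdot\rangle_v$-orthonormal basis $(\epsilon_a)$ of $S$ and the identity

$$2\xi_a\xi_b\epsilon_c=\xi_a(\xi_b\epsilon_c+\xi_c\epsilon_b)+\xi_b(\xi_a\epsilon_c+\xi_c\epsilon_a)-\xi_c(\xi_a\epsilon_b+\xi_b\epsilon_a).$$

It shows that every term of degree at least two is generated; compare [10]. Thus the span contains $f$ and $\mathcal B$. Moreover, $\phi(v)$ and the columns of $A(v)$ are the coordinates of the corresponding linear parts.

Write $(a\otimes b)\xi=\langle b,\xi\rangle_va$. A closed integer polygon $(w_k)$ in $S$, translated far into the orthant, gives a cycle in $\mathcal I$ with linear part

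$$\sum_k(w_{k+1}-w_k)\otimes w_k.\tag{7}$$

By scaling and approximation, the closed cone generated by these operators contains (7) for every closed polygon in $S$. Two-cycles give $-a\otimes a$, and hence all negative semidefinite self-adjoint operators. Polygons inscribed in the ellipse $a\cos\theta+b\sin\theta$ give, in the limit, $\pi(b\otimes a-a\otimes b)$. In the general case the closed cone therefore also contains all skew-adjoint operators.

The symmetric part of $J$ is negative definite. So in both cases $J$ is interior to the relevant cone, and (F2) applies.

*Step 3 (boundary points).* Let $T=\operatorname{supp}z$. Choose an exit $o$ from $T$ and an index $j\notin T$ with $(\nu_o)_j\ge1$.

Call a step $w\to w+\nu_e$ *admissible* if $w\ge m_e$. We first claim that, for some $M_T$, admissible steps lead from every $w\ge M_T\mathbf 1_T$ to a group $\ge\bar m\mathbf 1$. This follows by downward induction over the sets containing $T$. For $[n]$ take $\bar m$. If $M'$ works for $T\cup\{j\}$, apply the exit $M'$ times, starting from $M_T=M'+(M'+1)\bar m$. The same argument applies to each larger set.

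Take the fields $g_e$ as generators, so that $\phi=\kappa$. Call $e$ *active* if $\operatorname{supp}m_e\subseteq T$. Fix an integer $K\ge1$. Put $K_e=K$ for active $e$ and $K_e=1$ otherwise. For large $M$ define

$$w_e=M\mathbf 1_T+m_e+m_o,\qquad w'_e=w_e+K_e\nu_e+\nu_o.$$

Active jumps are nonnegative outside $T$. Hence

$$w'_e\ge(M-K\bar m)\mathbf 1_T+m'_e+\mathbf e_j.\tag{8}$$

We complete the jump $w_e\to w'_e$ to a cycle whose other steps all have fields in $y_j\mathcal I$.

In the general case, follow admissible steps from $w'_e-\mathbf e_j$ to a group $\ge\bar m\mathbf 1$. Translate this path by $\mathbf e_j$, and jump from its end back to $w_e$. The translated steps have fields in $y_j\mathcal I$ by admissibility. The last jump lies in $S$, so its field is in $y_j\mathcal I$ by (6).

In the reversible case, jump straight back. By (8), $y^{w'_e}\nu_e$ is a polynomial multiple of $y_jg_{\bar e}$, where $\bar e$ is the reverse of $e$. For large $M$, $y^{w'_e}\nu_o$ is also a polynomial multiple of $y_jg_o$.

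In both cases we obtain $b_e\in\mathcal B$ with

$$b_e\in y^{M\mathbf 1_T}\big(K_ey^{m_o}g_e+y^{m_e}g_o\big)+y_j\mathcal I.$$

Since $y_j(z)=0$, column $e$ of $A(z)$ is $\alpha(K_e\delta_e+\beta_e\delta_o)$. Here the $\delta_e$ are coordinate vectors, and

$$\alpha=y(z)^{M\mathbf 1_T+m_o}>0,\qquad\beta_e=y(z)^{m_e}/y(z)^{m_o}.$$

Note that $\beta_o=1$, and that $\beta_e=0$ for inactive $e$. The matrix is triangular and invertible. The solution of $A(z)\lambda=\kappa$ is

$$\alpha\lambda_e=\frac{\kappa_e}{K_e}\quad(e\ne o),\qquad\alpha(K+1)\lambda_o=\kappa_o-\frac1K\sum_{e\ne o}\beta_e\kappa_e.$$

It is positive for large $K$.

*Step 4 (complex points).* Let $S=\mathbf 1^\perp$ and $z\ne v$. If $z$ has a zero coordinate, its support is a nonempty proper set, and so is the support of a point of $P$. The construction of Step 3 applies with $\alpha\ne0$, and $A(z)$ is still invertible.

Otherwise $y(z)$ is not a constant vector, so $\nu\mapsto y(z)^\nu$ is a nontrivial character of $S\cap\mathbb Z^n$. The complement of a proper subgroup generates the whole group. Hence the values at $z$ of the two-cycles in Step 1 span the complexification of $S$. ∎

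### C. The converse theorem

We now glue the local representations. The use of an order unit follows a standard idea in the theory of positive polynomials [12], [14].

**Theorem 1** (Converse H-theorem). *For a flow $f$ on $P$, the following are equivalent.*

*(a) Condition (D) holds.*

*(b) The flow $f$ is irreducible, and $pf$ is balanced for some polynomial $p$ that is positive on $P$.*

*If $f$ is generated by a reversible hypergraph, then (b) holds with detailed balance if and only if (D) holds and $J$ is self-adjoint for $\langle\cdot,\cdot\rangle_v$.*

*If $S=\mathbf 1^\perp$, then in both statements one can take $p=1$, with all groups of the same, sufficiently large, order $N$.*

*Proof.* Lemma 3 applied to $pf$ shows that (b) implies (a). Detailed balance forces $J$ to be self-adjoint, by (7). It remains to construct the representation in the two cases of Section III-B.

*Step 1 (an order unit).* Every polynomial is a difference of two polynomials that are positive on $P$. Hence $\mathcal M=\mathcal B-\mathcal B$ is an $\mathcal R$-submodule of $\mathcal I$. By Hilbert's basis theorem, it is generated by finitely many $u_i\in\mathcal B$. Put $u=\sum_iu_i$. For every $g=\sum_ia_iu_i\in\mathcal M$,

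$$Cu-g=\sum_i(C-a_i)u_i\in\mathcal B\quad\text{for large }C.\tag{9}$$

*Step 2 (a certificate at one point).* Take a positive frame at $z\in P$, and write $u=\sum_i\eta_ig_i$. By (F1), $AA^\#=qI$, and we may assume $q(z)>0$. For small $\varepsilon>0$, the polynomial vector

$$\omega=q\lambda+A^\#(\phi-\varepsilon\eta-A\lambda)$$

is positive at $z$. Since $A\omega=q(\phi-\varepsilon\eta)$, we have $q(f-\varepsilon u)=\sum_l\omega_lb_l$.

Choose $C>0$ as in (9) for $g=\sum_lb_l$. Let $\rho=\delta+K\|x-z\|^2$, where $0<C\delta<\varepsilon q(z)$ and $K$ is so large that every $\omega_l+\rho$ is positive on $P$. With $h=\varepsilon q-C\rho$,

$$qf-hu=\sum_l(\omega_l+\rho)b_l+\rho\Big(Cu-\sum_lb_l\Big)\in\mathcal B,\qquad q(z)>0,\quad h(z)>0.$$

*Step 3 (gluing).* Finitely many of the resulting open sets $\{q_z>0,\ h_z>0\}$ cover $P$. Approximate a subordinate continuous partition of unity uniformly by polynomials $\chi_z$ that are positive on $P$. For a sufficiently close approximation, $p=\sum_z\chi_zq_z$ and $h=\sum_z\chi_zh_z$ are positive on $P$. Then $pf-hu\in\mathcal B$, and so $pf\in\mathcal B$.

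*Step 4 (removing the multiplier).* Let $S=\mathbf 1^\perp$. By (F1), a frame at a complex point $z$ gives $q\in\mathcal R$ with $q(z)\ne0$ and $qf\in\mathcal M$. By Proposition 1, the ideal $\{q\in\mathcal R:qf\in\mathcal M\}$ therefore has no complex zero. The Nullstellensatz gives $f\in\mathcal M$, say $f=\sum_ia_iu_i$.

For any polynomial $\tau$,

$$f=\tau(pf-hu)+\sum_i\big(\tau h+(1-\tau p)a_i\big)u_i.$$

If $\tau$ is sufficiently close to $1/p$ on $P$, all the scalar factors are positive. Hence $f\in\mathcal B$. Finally, the order is constant along each cycle. Multiplying each cycle by a power of $\mathbf 1^\top x/\mathbf 1^\top v$ brings all orders to $N$ without changing the flow. ∎

*Interpretation.* For fixed $v$ and $N$, balance is a linear feasibility problem. The weights must form a circulation and reproduce the coefficients of the degree-$N$ homogenization of $f$. For irreducible flows on the simplex, these linear programs therefore form a complete hierarchy of certificates for (D).

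### D. One-head tensors

**Remark 1.** For $n\ge3$, no fixed number of heads suffices in Theorem 1. Choose $z\in\Delta_n^\circ$ such that $\ell=\log y(z)$ is orthogonal to no nonzero integer vector in $\mathbf 1^\perp$. By (5), balanced hypergraphs with at most $h$ heads satisfy $-\dot V(z)\ge c_h\|f(z)\|$ for some $c_h>0$. Take a two-cycle with $|\nu^\top\ell|<c_h\|\nu\|$ and add $\varepsilon(v-x)$. For small $\varepsilon>0$, this flow satisfies (D) and violates the bound.

One-head balance thus requires more than (D). Let $f$ be strictly inward on $\Delta_n$. At a given $x$, label the nodes so that $y_1\le\dots\le y_n$, and put

$$F_k=\sum_{i>k}f_i,\qquad\theta_k=\begin{cases}(y_{k+1}-y_k)/y_k,&F_k>0,\\(y_{k+1}-y_k)/y_{k+1},&F_k\le0,\end{cases}\qquad\Psi(x)=\sum_{k<n}\theta_kF_k.$$

Set $\theta_k=0$ when $y_k=y_{k+1}$. If $y_k=0$, then $F_k<0$, so $\Psi$ is defined on all of $\Delta_n$. Replacing $\theta_k$ by $\log(y_{k+1}/y_k)$ gives $\dot V$, and $\dot V\le\Psi$.

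**Theorem 2** (One-head balance). *Let $f$ be a flow on $\Delta_n$ with $f(v)=0$. It is generated by a balanced tensor (2) of a single order, with all entries positive, if and only if:*

1. *$f$ is strictly inward;*
2. *$-\langle J\xi,\xi\rangle_v=\sum_{i<k}\gamma_{ik}(\xi_i/v_i-\xi_k/v_k)^2$ on $\mathbf 1^\perp$, with all $\gamma_{ik}>0$;*
3. *$\Psi<0$ on $\Delta_n\setminus\{v\}$.*

*Proof.* Put $c_{ki}=v_kQ_{k\to i}$. Equations (2) and (3) become

$$\sum_{k\ne i}c_{ki}y_k(\mathbf e_i-\mathbf e_k)=f,\qquad H(c):=\sum_{k\ne i}c_{ki}(y_i-y_k)=0.\tag{10}$$

A form that vanishes on $\Delta_n$ vanishes identically. By Pólya's theorem, the required tensor therefore exists exactly when (10) has a polynomial solution that is positive on $\Delta_n$.

*Necessity.* Condition 1 is immediate, and condition 2 follows from (5). For condition 3, choose $\varphi$ with $\varphi_{k+1}-\varphi_k=\theta_k$, so that $\Psi=\varphi^\top f$. We have $y_k\theta_l\le y_{l+1}-y_l$ for $l\ge k$, and the reverse inequality for $l<k$. Summation gives

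$$y_k(\varphi_i-\varphi_k)\le y_i-y_k\quad\text{for all }i,k.$$

If $y_i\ne y_k$, equality cannot hold for both $(i,k)$ and $(k,i)$. Hence $\Psi<H(c)=0$ for $x\ne v$.

*Sufficiency.* Adding $ty_i$ to $c_{ki}$ and $ty_k$ to $c_{ik}$ preserves the first equation in (10) and adds $t(y_i-y_k)^2$ to $H$. The choice $c_{ki}=v_kf_i$ solves the first equation, with $H=f^\top y$.

The function $f^\top y$ vanishes to second order at $v$, with quadratic part $\langle J\xi,\xi\rangle_v$. The squares $(y_i-y_k)^2$ form a basis of the quadratic forms in $\xi\in\mathbf 1^\perp$. Therefore

$$-f^\top y=\sum_{i<k}\Gamma_{ik}(x)(y_i-y_k)^2$$

for polynomials $\Gamma_{ik}=\Gamma_{ki}$ with $\Gamma_{ik}(v)=\gamma_{ik}$. Thus $c^0_{ki}=v_kf_i+\Gamma_{ik}y_i$ is a polynomial solution of (10) that is positive at $v$.

Now fix $z\ne v$ and order the nodes at $z$. For each $k<n$ with $y_k>0$, set $c_{k,k+1}=F_k/y_k$ if $F_k>0$, and $c_{k+1,k}=-F_k/y_{k+1}$ otherwise. For each empty node $i$, set $c_{li}=f_i/y_l$, where $l$ is the first nonempty node. Set all other entries to zero. This solves the first equation at $z$, with $H=\Psi(z)<0$.

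Take a convex combination with the positive solution $v_k(f_i+Cx_i)$, keeping $H<0$. Then raise $H$ to zero by the operation above. This gives a positive solution $c^z$ of (10) at the point $z$.

The matrix $A$ of (10), viewed as a map into $\mathbf 1^\perp\times\mathbb R$, is onto at $z$. Indeed, its first component is onto, and the same operation changes only $H$. By (F1),

$$c^0+\frac{(qI-A^\#A)\,(c^z-c^0(z))}{q(z)}$$

is a polynomial solution that equals $c^z$ at $z$.

Finitely many such solutions, together with $c^0$, have positivity sets covering $\Delta_n$. Approximate a subordinate partition of unity by polynomials whose sum is exactly one. The resulting combination solves (10) and is positive on $\Delta_n$. ∎

## IV. Robustness, Global Stability and Reaction Networks

### A. Robustness of balance

**Corollary 1.** *Suppose that the flow (2) is irreducible and balanced, as it is for an irreducible TGDB flow. Then every sufficiently close nonnegative tensor of the same maximal order generates an irreducible flow that is balanced at its own equilibrium $\tilde v$.*

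*Proof.* By Lemmas 2 and 3, $J$ is invertible, so the perturbed field $\tilde f$ has a zero $\tilde v$ near $v$. The function $\tilde f^\top\log(x/\tilde v)$ vanishes to second order at $\tilde v$, and is $C^2$-close to $\dot V$ on compact subsets of $\Delta_n^\circ$. The bounds proving Lemma 2(3) are uniform over nearby nonnegative tensors. Hence (D) holds for $(\tilde f,\tilde v)$, and Theorem 1 applies. ∎

### B. Global exponential stability

The next two theorems use the following observation.

**Lemma 4** (Penalization). *Let $G$ and $E\ge0$ be smooth on $P^\circ$ and vanish to second order at $v$. Suppose that $G\to-\infty$ at $\partial P$, that $G<0$ on $\{E=0\}\setminus\{v\}$, and that the Hessian of $G$ at $v$ is negative definite on the kernel of the Hessian of $E$. Then, for large $K$, $G-KE\le-c\|x-v\|^2$ with $c>0$.*

*Proof.* For some $K_0$, the Hessian of $G-K_0E$ is negative definite. The bound then holds on a fixed open neighborhood $U$ of $v$ for all $K\ge K_0$. On the compact set $\{G\ge-1\}\setminus U$, we have $G<0$ wherever $E=0$. So $G-KE<0$ there for large $K$. At all remaining points $G-KE<-1$. ∎

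**Theorem 3** (Stability is balance with one extra node). *Let $f$ be a flow on $\Delta_n$ with equilibrium $v\in\Delta_n^\circ$. The following are equivalent.*

*(a) There are $C,c>0$ such that $\|x(t)-v\|\le C\exp(-ct)\|x(0)-v\|$ for all trajectories in $\Delta_n$.*

*(b) There are an irreducible balanced flow $F$ on $\Delta_{n+1}$ and a polynomial map $\Phi:\Delta_n\to\Delta_{n+1}^\circ$ with an affine left inverse such that $F\circ\Phi=D\Phi\,f$.*

*Proof.* Under (b), $F$ satisfies (D) by Lemma 3, and $\Phi(v)$ is its equilibrium. Since $\Phi$ is bi-Lipschitz, (a) follows. Now assume (a), and use the coordinate $\xi=x-v\in\mathbf 1^\perp$.

*Step 1 (a polynomial Lyapunov function).* The operator $J$ is Hurwitz. Choose an invertible operator $L$ on $\mathbf 1^\perp$ for which $(LJ\xi)^\top L\xi$ is negative definite.

The basin of $v$ in the affine hull of $\Delta_n$ carries a smooth strict Lyapunov function with compact sublevel sets [16, Theorem 4.17]. Add a small multiple of $\|L\xi\|^2$, cut off outside a neighborhood of $0$. Then rescale the function and truncate it smoothly at large values. This gives a smooth $W_0$ on $\mathbf 1^\perp$ such that $W_0(0)=0$, $W_0<1$ on $\Delta_n$, and

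$$W_0\ge c\|\xi\|^2,\qquad\dot W_0\le-c\|\xi\|^2\tag{11}$$

on the compact set $\{W_0\le2\}$.

Let this set lie in the ball of radius $\rho$. Approximate $W_0$ in $C^2$ on the ball of radius $3\rho$ by a polynomial vanishing to second order at $0$, and add $(\|\xi\|/2\rho)^{2k}$ with $k$ large. For the resulting polynomial $W$, the set $\Omega=\{W\le1\}$ is compact, $W<1$ on $\Delta_n$, and (11) holds on $\Omega$ with a smaller $c$.

*Step 2 (the embedding).* Work on the simplex of total mass $n+1$, with reference point $\mathbf 1$. Write its points as $X=(X_0,X')$, where

$$X_0=1-w,\qquad X'=(1+w/n)\mathbf 1+\varepsilon L\xi.$$

Define $\Phi$ by $w=W(\xi)$, and put $r=w-W(\xi)$. For small $\varepsilon$, the hypersurface $r=0$ meets the simplex in $\Phi(\Omega)$, and meets its boundary only where $X_0=0$.

Let $F_0$ be the field $\dot\xi=f$, $\dot w=\dot W-r$. Along $r=0$, expanding $\log X'$ with $a=1+W/n$ gives

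$$F_0^\top\log X=\dot W\Big(\log\frac a{1-W}+O(\varepsilon^2\|\xi\|^2)\Big)+\frac{\varepsilon^2}a(Lf)^\top L\xi+O(\varepsilon^3\|\xi\|^3).$$

The logarithm is at least $W$. By (11), the right side is at most

$$-c\|\xi\|^4-c\varepsilon^2\|\xi\|^2+C\varepsilon^2\|\xi\|^3,$$

with constants independent of small $\varepsilon$. Fix $\varepsilon$ so small that this is negative for $\xi\ne0$. At $X=\mathbf 1$, the full quadratic part of $F_0^\top\log X$ is $\varepsilon^2(LJ\xi)^\top L\xi-(1+1/n)w^2$, which is negative definite.

*Step 3 (extension).* Put $F_K=F_0+Kr^2(\mathbf 1-X)$. At boundary points with $r=0$, we have $\dot X_0=-\dot W>0$. By compactness, $F_{K_1}$ is strictly inward for some $K_1$. Apply Lemma 4 with

$$G=F_{K_1}^\top\log X,\qquad E=r^2(X-\mathbf 1)^\top\log X.$$

For large $K$, the field $F_K$ is strictly inward and satisfies (D). It is balanced by Theorem 1, and $F_K\circ\Phi=D\Phi\,f$. Dividing the coordinates by $n+1$ gives (b). ∎

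### C. Strongly connected reaction networks

In this subsection no conservation law is assumed. Let (1) be generated by a strongly connected directed graph on distinct groups $m^1,\dots,m^q$, where $q\ge2$. Let $S$ be the span of its jumps, assume $f(v)=0$, and put $\sigma=\sum_iy^{m^i}$.

**Theorem 4** (Converse of the Horn–Jackson theorem). *The field $\sigma^Nf$ is generated on $\mathbb R^n_{>0}$ by a balanced hypergraph for some $N\in\mathbb N$ if and only if*

$$f^\top\log y<0\ \text{ whenever }\log y\notin S^\perp,\qquad\langle J\xi,\xi\rangle_v<0\ \text{ for }0\ne\xi\in S.\tag{12}$$

*Proof.* Write $f=Y\mathcal L\tau$. Here $Y$ has columns $m^i$, $\tau_i=y^{m^i}$, and $\mathcal LX=\sum_{i\to j}\kappa_{ij}X_i(\mathbf e_j-\mathbf e_i)$.

The monomials $\tau_i$ are linearly independent, and $\operatorname{im}\mathcal L=\mathbf 1^\perp$. Hence the values of $f$ span $S$. The span of the jumps of any realization of $\sigma^Nf$ therefore contains $S$. For a balanced realization, (5) then gives (12).

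Conversely, assume (12). Put $Z=\ker Y\cap\mathbf 1^\perp$ and $\eta=\mathcal L\mathbf 1$. Then $\eta\in Z$, because $f(v)=0$. Choose an integer basis $\mu_a=\mu_a^+-\mu_a^-$ of $Z$, with $\mu_a^\pm\in\mathbb N^q$. On the simplex $\{X\in\mathbb R^q_{\ge0}:\mathbf 1^\top X=q\}$, with reference point $\mathbf 1$, define the flows

$$F_0=\mathcal LX-X_1\cdots X_q\,\eta,\qquad F_1=\sum_a\big(X^{\mu_a^-}-X^{\mu_a^+}\big)\mu_a.$$

We apply Lemma 4 to $G=F_0^\top\log X$ and $E=-F_1^\top\log X\ge0$. Both fields vanish at $\mathbf 1$. Strong connectivity makes $F_0$ irreducible, so $G\to-\infty$ at the boundary.

We have $E=0$ exactly when $\log X\in Z^\perp=\operatorname{im}Y^\top+\mathbb R\mathbf 1$. These are the points $X=q\tau(x)/\sigma(x)$ with $x>0$. At such a point,

$$G=\frac q\sigma\,f^\top\log y,$$

which is negative unless $X=\mathbf 1$.

The kernel of the Hessian of $E$ is $Z^\perp\cap\mathbf 1^\perp$, and has dimension $\dim S$. The derivative of $q\tau/\sigma$ at $v$ sends $\xi\in S$ to the projection of $(\langle m^i,\xi\rangle_v)_i$ onto $\mathbf 1^\perp$. It is injective on $S$, so it maps $S$ onto that kernel. The second condition in (12) is therefore the required Hessian condition.

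Thus $F_0+KF_1$ satisfies (D) for large $K$. By Theorem 1, it agrees on the simplex with a balanced field $B$ of some order $N+1$. Since $Y\eta=0$ and $YF_1=0$, homogeneity gives

$$YB(X)=(\mathbf 1^\top X/q)^N\,Y\mathcal LX\qquad\text{for all }X>0.$$

Substitute $X=\tau(x)$. The matrix $Y$ maps cycles of groups to cycles of groups, and $\tau^\alpha=y^{Y\alpha}$. Hence $(\sigma/q)^Nf$ is a nonnegative combination of the fields (4). ∎

## V. Examples

### A. The required order can be large

**Example 1.** Horn and Jackson [2] considered the cycle

$$(3,0)\to(1,2)\to(0,3)\to(2,1)\to(3,0).$$

Give it rate constants $1,k,1,k$, and take $v=(\frac12,\frac12)$. On $\Delta_2$,

$$\dot x_1=(x_2-x_1)\big(2(x_1+x_2)^2-(2+k)x_1x_2\big).$$

The cycle itself is balanced only for $k=1$, whereas (D) holds exactly for $k<6$.

For $N\ge3$, write $\dot x_1=(x_2-x_1)\sum_j\gamma_jx_1^jx_2^{N-1-j}$, where

$$\gamma_j=2\binom{N-1}j-(2+k)\binom{N-3}{j-1}.$$

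If every $\gamma_j$ is nonnegative, this is a sum of two-cycles. Conversely, take a balanced realization of order $N$, and index its groups by their first entry. Then $\gamma_j$ is a positive multiple of

$$\sum_{i\le j}\sum_l\kappa_{il}(l-i)\ \ge\ \sum_{i,l}\kappa_{il}\big(\min(l,j)-\min(i,j)\big)=0.$$

The binding inequality is the one at the middle index. Consequently, the flow is balanced at order $N$ exactly when

$$k\le6-\frac4{\lfloor N/2\rfloor}.$$

The original order covers only $k\le2$. The spectral gap is $(6-k)/2$, so the least order is asymptotic to four times the inverse gap as $k\uparrow6$. At $k=6$, the entropy decreases strictly, but no balanced realization exists.

### B. Strict decrease does not control the boundary

**Example 2.** Let $n=3$, $v=\mathbf 1/3$, $d=x_2-x_3$ and $s=x_2-\frac34$. Put $f=x_1x_2x_3\,g$, where

$$g=d\,s^4(\mathbf e_3-\mathbf e_2)+32\,d^2s^3x_1x_3(\mathbf e_3-\mathbf e_1)+Kx_1^3(v-x).$$

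The factor $x_1x_2x_3$ makes $f$ a flow of the form (2).

Use $(a-b)\log(a/b)\ge(a-b)^2$ for $a,b\in(0,1]$. Use also $|s|^3\zeta\le s^4+\zeta^4$ with $\zeta=32x_1x_3|\log(x_3/x_1)|$, and note that $\zeta^4\le Cx_1^3$. For large $K$, these give

$$g^\top\log y\le Cd^2x_1^3-Kx_1^3\|x-v\|^2\le-x_1^3\|x-v\|^2.$$

Thus $V$ is a strict Lyapunov function for $f$ on the open simplex, with nondegenerate dissipation at $v$.

In the region $0<x_1<s^2$, $0<s<s_0$, the field $g$ satisfies

$$\dot s=-\tfrac12s^4+O(s^5),\qquad\frac{\mathrm d}{\mathrm dt}\log\frac{x_1}{s^2}=-s^3+O(s^4).$$

For small $s_0$, this open region is forward invariant, and all its orbits converge to $(0,\frac34,\frac14)$. The field $f$ has the same interior orbits.

In a complex-balanced system with two-dimensional compatibility classes, every positive trajectory converges to a positive equilibrium [17]. Since $J$ is invertible, any realization of $f$ has two-dimensional classes. Therefore $f$ is not balanced. The example also shows that strict decrease of $V$ on the open simplex does not by itself imply global attraction.

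## VI. Conclusion

For tensor-coupled flows on the simplex without boundary equilibria, balance at some order is necessary and sufficient for quadratic entropy dissipation. For reversible hypergraphs, detailed balance adds only Onsager symmetry at the equilibrium. With one extra node, balance also characterizes global exponential stability of an interior equilibrium. The proofs give no general upper bound on the order of the balanced hypergraph. Example 1 shows that any such bound must grow at least like the inverse spectral gap.
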